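\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,url}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title[Generic IOSS under restricted switching]{Restricted switching without stable subsystems:\\ an exact cycle criterion for generic input/output-to-state stability}
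\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study input/output-to-state stability (IOSS) under all switching signals that follow a given graph with dwell times in given intervals of positive length. No subsystem is required to be IOSS. The subsystems are globally Lipschitz, and the output of each one controls the distance of the state from an invariant hidden subspace. We determine exactly which graphs and hidden subspaces give IOSS for almost every linear dynamics on these subspaces. We do the same for Baire generic bounded nonlinear perturbations of such dynamics. Both criteria are dimension counts along cycles, are decidable in polynomial time from the dimensions, and involve neither growth rates nor dwell times. When a criterion fails, IOSS fails on an open set of hidden dynamics. If the hidden subspaces are in general position and the state dimension exceeds twice the number of subsystems, both criteria say that on every cycle the subsystems must observe, on average, more than one dimension.
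\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
A \emph{switched system} follows one member of a family of systems at a time, as dictated by a \emph{switching signal} \cite{Liberzon}. It is \emph{input/output-to-state stable} (IOSS) if small inputs and outputs eventually force a small state. We study this property when the switching signal is known only to respect a graph of admissible switches and lower and upper bounds on the dwell times.

Earlier work bears on this question from two directions. The first uses Lyapunov functions. IOSS is treated under arbitrary switching in \cite{MGSW} and under average dwell time switching in \cite{ML}. For systems without outputs, converse Lyapunov theorems under two-sided dwell time bounds appear in \cite{DR}. Kundu identifies stabilizing subclasses of restricted signals in \cite{K23}, and proves in \cite{K24} that all restricted signals give IOSS if certain walks on a graph, weighted by Lyapunov data, are contractive. The latter condition needs an IOSS subsystem on every cycle. The case in which only unstable subsystems are activated is left open in \cite[Section 6]{K24}, and it is our starting point.

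The second direction combines partial observations from different subsystems. Tanwani, Shim and Liberzon \cite{TSL} characterize observability of a switched linear system under a given signal. They also give separate sufficient and necessary conditions that do not involve the switching instants. Observers for subsystems that are not individually observable are also studied in \cite{ST,SK}. In discrete time, observability along all switching sequences is decidable \cite{BE}. In continuous time there is a further difficulty: the dwell times form a continuum, and they can be tuned so that the state is invisible to each subsystem in turn.

We determine when such tuning can go on forever. Each dwell time supplies one free parameter, while each switch imposes the equations that keep the state in the subspace hidden from the next subsystem. We record this balance in integer weights on the graph. For globally Lipschitz families with hidden subspaces (Assumption \ref{a:hidden}) and dwell time intervals of positive length, we prove the following.
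\begin{itemize}[label=$\circ$,leftmargin=*]
\item IOSS under all admissible signals holds for almost every linear dynamics on the hidden subspaces if and only if the graph has no \emph{$1$-persistent} cycle (Theorem \ref{t:lin}).
\item It holds for generic bounded nonlinear perturbations of such dynamics if and only if the graph has no \emph{$0$-persistent} cycle (Theorem \ref{t:nonlin}).
\end{itemize}
In the positive cases every subsystem may be arbitrarily unstable and the maximum dwell times may be arbitrarily large. This answers the question of \cite{K24} for generic members of these two classes. We know of no earlier criterion of this kind, even for linear systems.

Genericity arguments for observability go back to Aeyels \cite{Aeyels} and Takens \cite{Takens}, and Sontag \cite{Sontag} counts dimensions of analytic sets for a related purpose. We draw on these ideas. The obstacle here is that a subsystem uses the same matrix at every visit, so the equations imposed at different visits need not be independent. Our main technical step shows that the first harmful dependence among them would itself violate the dimension count.

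Section \ref{s:prob} states the problem, and Section \ref{s:prelim} introduces the hidden subspaces and the graph. The results are in Section \ref{s:main}, an example is in Section \ref{s:ex}, and open questions are in Section \ref{s:concl}. All proofs are collected in Section \ref{s:proofs}.

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_I$ for the essential supremum norm on an interval $I$. A set is \emph{null} if it has Lebesgue measure zero, and \emph{residual} if it contains a countable intersection of open dense sets.

\section{Problem statement}\label{s:prob}
Let $\PP=\{1,\dots,N\}$. Consider the family
\begin{equation}\label{e:family}
\dot x=f_p(x,v),\qquad y=h_p(x),\qquad p\in\PP,
\end{equation}
with state $x\in\R^d$, measurable and locally essentially bounded input $v$, and output $y$. Each $f_p$ is globally Lipschitz with $f_p(0,0)=0$, and each $h_p$ is continuous. A right-continuous, piecewise constant $\sigma:[0,\infty[\,\to\PP$ with switching instants $0=\tau_0<\tau_1<\cdots$ generates the switched system
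\begin{equation}\label{e:sw}
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)).
\end{equation}
We are given a set $E(\PP)$ of pairs $(p,q)$ with $p\ne q$, and dwell time bounds $0<\delta_p<\Delta_p<\infty$.

\begin{defn}
The signal $\sigma$ is \emph{admissible}, written $\sigma\in\SR$, if $(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\PP)$ and $\delta_{\sigma(\tau_i)}\le\tau_{i+1}-\tau_i\le\Delta_{\sigma(\tau_i)}$ for every $i\ge0$.
\end{defn}

\begin{defn}
System \eqref{e:sw} is \emph{IOSS under $\sigma$} if there are $\alpha,\chi_1,\chi_2\in\Kinf$ and $\beta\in\mathcal{KL}$ such that all solutions satisfy
\[
\alpha(\norm{x(t)})\le\beta(\norm{x(0)},t)+\chi_1(\norm{v}_{[0,t]})+\chi_2(\norm{y}_{[0,t]}),\qquad t\ge0.
\]
It is \emph{uniformly IOSS} if the same functions serve for all $\sigma\in\SR$.
\end{defn}

Our positive results give more, namely a large-time norm-observability estimate of the type studied in \cite{HLAS}: for some $T>0$ and $\chi\in\Kinf$,
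\begin{equation}\label{e:window}
\norm{x(t)}\le\chi\bigl(\norm{v}_{[t-T,t]}+\norm{y}_{[t-T,t]}\bigr)\qquad\text{for all }t\ge T\text{ and }\sigma\in\SR.
\end{equation}
The right-hand side estimates the state norm without using $\sigma$ or $x(0)$.

\begin{prob}\label{prob}
Given $E(\PP)$ and the part of the state space that each subsystem hides, decide whether \eqref{e:sw} is IOSS under all $\sigma\in\SR$ for generic hidden dynamics, with no stability assumption on the subsystems.
\end{prob}

\section{Preliminaries}\label{s:prelim}
\subsection{Family of systems \eqref{e:family}}
Fix subspaces $H_p\subseteq\R^d$, $p\in\PP$, called the \emph{hidden subspaces}. Put
\[
H_{pq}=H_p\cap H_q,\qquad n_p=\dim H_p,\qquad n_{pq}=\dim H_{pq}.
\]

\begin{assump}\label{a:hidden}
There is $\gamma\in\Kinf$ such that, for each $p\in\PP$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $h_p(\xi)=0$ and $f_p(\xi,0)\in H_p$ for all $\xi\in H_p$;
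\item every solution of subsystem $p$ on a compact interval $I$ of length in $[\delta_p,\Delta_p]$ satisfies $\dist(x(t),H_p)\le\gamma(\norm{v}_I+\norm{y}_I)$ for all $t\in I$.
\end{enumerate}
\end{assump}

Every linear family $\dot x=A_px+B_pv$, $y=C_px$ satisfies Assumption \ref{a:hidden}, with $H_p$ the unobservable subspace of $(C_p,A_p)$. For a nonlinear family, (ii) holds for instance if $\dist(\xi,H_p)\le\gamma(\norm{h_p(\xi)})$ for all $\xi$.

The vector field $g_p=f_p(\cdot,0)|_{H_p}$ is the \emph{hidden dynamics} of subsystem $p$, and $\varphi_p^t$ denotes its flow. Every globally Lipschitz $g_p$ with $g_p(0)=0$ occurs: take $f_p(x,v)=g_p(\Pi_px)$ and $h_p(x)=x-\Pi_px$, where $\Pi_p$ is the orthogonal projection onto $H_p$.

Let $\FF$ be the space of tuples $F=(F_p)_{p\in\PP}$ of linear maps $F_p:H_p\to H_p$. Fix an integer $\nu\ge1$. Let $\BB$ be the Banach space of tuples $\psi=(\psi_p)_{p\in\PP}$ of $C^\nu$ maps $\psi_p:H_p\to H_p$ that vanish at $0$ and are bounded together with their derivatives up to order $\nu$.

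\subsection{Weighted directed graph and switched system \eqref{e:sw}}
The graph $\GG$ has vertex set $\PP$. Its edges are the pairs $(p,q)\in E(\PP)$ with $n_{pq}\ge1$. The vertex and edge weights are
\[
w(p)=1-n_p,\qquad w(p,q)=n_{pq}.
\]
All walks and subwalks have at least one edge. A walk $p_0,\dots,p_\ell$ is \emph{closed} if $p_\ell=p_0$, and is a \emph{cycle} if in addition $p_1,\dots,p_\ell$ are distinct. For a walk $W=p_0,\dots,p_{L+1}$ and a closed walk $W'=p_0,\dots,p_\ell$, let
\[
D(W)=\sum_{i=0}^{L}w(p_i,p_{i+1})+\sum_{i=1}^{L}w(p_i),\qquad
\Xi(W')=\sum_{i=0}^{\ell-1}\bigl(w(p_i)+w(p_i,p_{i+1})\bigr).
\]

\begin{defn}
A \emph{chain} of $g=(g_p)$ along $W=p_0,\dots,p_{L+1}$ consists of nonzero points $x_i\in H_{p_ip_{i+1}}$, $0\le i\le L$, and times $t_i>0$ such that
\begin{equation}\label{e:chain}
x_i=\varphi_{p_i}^{t_i}(x_{i-1}),\qquad 1\le i\le L.
\end{equation}
The motion from $x_{i-1}$ to $x_i$ is \emph{arc $i$}, and $x_i$ is its \emph{exit}. The chain is \emph{admissible} if $t_i\in[\delta_{p_i},\Delta_{p_i}]$ for all $i$.
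\end{defn}

Chains describe nonzero solutions with zero input and zero output. The integer $D(W)$ is the number of unknowns in \eqref{e:chain} minus the number of equations.

\begin{defn}
Let $\kappa\in\{0,1\}$. A finite or infinite walk on $\GG$ is \emph{$\kappa$-viable} if $D\ge\kappa$ for each of its finite subwalks. A closed walk is \emph{$\kappa$-persistent} if its infinite repetition is $\kappa$-viable.
\end{defn}

Lengthening a subwalk of the repetition by one period adds $\Xi$ to $D$. Hence:
\begin{enumerate}[label=(P),leftmargin=*]
\item A closed walk with $\ell$ edges is $\kappa$-persistent if and only if $\Xi\ge0$ and every subwalk of its repetition with at most $\ell$ edges has $D\ge\kappa$.
\end{enumerate}

\section{Main results}\label{s:main}
Our first answer to Problem \ref{prob} concerns linear hidden dynamics.

\begin{theorem}\label{t:lin}
Consider families \eqref{e:family} that satisfy Assumption \ref{a:hidden} with $g_p=F_p$, where $F\in\FF$.
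\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\GG$ has no $1$-persistent cycle. Then there is a null set $\ZZ\subset\FF$, independent of the dwell time bounds, such that for every such family with $F\notin\ZZ$ the system \eqref{e:sw} is uniformly IOSS. Moreover, \eqref{e:window} holds with $T=(N(d+1)+3)\max_p\Delta_p$.
\item Suppose that $\GG$ has a $1$-persistent cycle. Then, for any dwell time bounds, there is a nonempty open set of $F\in\FF$ for which every such family has an unbounded solution with $v\equiv0$ and $y\equiv0$ under some periodic $\sigma\in\SR$. In particular, \eqref{e:sw} is not IOSS under this $\sigma$.
\end{enumerate}
\end{theorem}

The threshold is $1$ because chains of a linear system can be rescaled, so that one of the unknowns is of no use. Nonlinear dynamics remove this symmetry.

\begin{theorem}\label{t:nonlin}
Consider families \eqref{e:family} that satisfy Assumption \ref{a:hidden} with $g_p=F_p+\psi_p$, where $F\in\FF$ and $\psi\in\BB$.
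\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\GG$ has no $0$-persistent cycle, and let $\ZZ$ and $T$ be as in Theorem \ref{t:lin}(a). For each $F\notin\ZZ$ there is a residual set of $\psi\in\BB$, independent of the dwell time bounds, for which every such family gives a uniformly IOSS system \eqref{e:sw} satisfying \eqref{e:window}.
\item Suppose that $\GG$ has a $0$-persistent cycle. Then, for each $F\in\FF$ and any dwell time bounds, there is a nonempty open set of $\psi\in\BB$ for which every such family has a nonzero periodic solution with $v\equiv0$ and $y\equiv0$ under some periodic $\sigma\in\SR$. In particular, \eqref{e:sw} is not IOSS under this $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
The set $\ZZ$ that we construct is invariant under the shifts $F_p\mapsto F_p+\lambda_pI$, $\lambda_p\in\R$. Growth rates therefore play no role in Theorem \ref{t:lin}(a). If all $H_p$ are nonzero and all $\lambda_p$ are large, no subsystem is IOSS, and the conditions of \cite{K24} cannot hold on any cycle. On the other hand, those conditions certify individual systems and remain useful in the absence of outputs, when all our cycles are persistent. Neither result contains the other.
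\end{remark}

The hypotheses can be tested without listing the cycles.

\begin{proposition}\label{p:graph}
Let $\kappa\in\{0,1\}$. The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\GG$ has a $\kappa$-persistent cycle;
\item $\GG$ has a $\kappa$-persistent closed walk;
\item $\GG$ has a $\kappa$-viable walk with more than $N(d+1)$ edges.
\end{enumerate}
Given the weights, these conditions can be decided in $O(d(N+|E(\PP)|))$ operations.
\end{proposition}

For subspaces in general position the criteria take a simple form. Let $r_p=d-n_p$. For a linear subsystem this is the rank of the observability matrix.

\begin{corollary}\label{c:mean}
Suppose that $n_{pq}=\max\{0,d-r_p-r_q\}$ for all $(p,q)\in E(\PP)$. If
\begin{equation}\label{e:mean}
\frac1\ell\sum_{i=1}^{\ell}r_{p_i}>1\qquad\text{for every cycle }p_0,\dots,p_\ell\text{ of }(\PP,E(\PP)),
\end{equation}
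then part (a) of both theorems applies. If \eqref{e:mean} fails and $d>2N$, then part (b) of both theorems applies.
\end{corollary}

Thus two observed dimensions per subsystem suffice generically, on every graph and in every state dimension.

\section{Numerical example}\label{s:ex}
Let $d=4$ and $E(\PP)=\{(1,2),(2,1),(1,3),(3,1)\}$, the set of switches used in \cite{K24}. Fix any $\lambda>0$ and any dwell time bounds. Let $e_1,\dots,e_4$ be the standard basis, and let the matrix $S$ map $e_4\mapsto e_1\mapsto e_2\mapsto e_4$ and $e_3\mapsto0$. Take
\begin{align*}
f_1&=\lambda x+v,&f_2&=(\lambda I+S)x+v,&f_3&=\lambda x+v,\\
h_1&=(x_1,x_2),&h_2&=(x_3,0),&h_3&=(0,0).
\end{align*}
No subsystem is IOSS. The hidden subspaces are $H_1=\spn\{e_3,e_4\}$, $H_2=\spn\{e_1,e_2,e_4\}$ and $H_3=\R^4$. Hence
\[
w(1)=-1,\quad w(2)=-2,\quad w(3)=-3,\quad w(1,2)=w(2,1)=1,\quad w(1,3)=w(3,1)=2.
\]

The cycle $1,3,1$ has $\Xi=0$. Its edges have $D=2$, while $D(1,3,1)=1$ and $D(3,1,3)=3$. It is $1$-persistent by (P), so with these hidden subspaces IOSS fails on an open set of hidden dynamics.

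Now forbid the switches $(1,3)$ and $(3,1)$. The remaining cycle has $\Xi=-1$, and part (a) of both theorems applies. The matrices above are not exceptional. An arc of subsystem $2$ would require $e^{tS}e_4\in\spn\{e_4\}$ for some $t>0$. Since $e_4$ is a cyclic vector of $S|_{H_2}$, the map $e^{tS}|_{H_2}$ would be scalar. But its eigenvalues have the different moduli $e^t$ and $e^{-t/2}$. So there is no chain with two arcs, and uniform IOSS follows from Lemma \ref{l:window} below.

On the full graph, with subspaces in general position and any $d\ge7$, Corollary \ref{c:mean} shows that $(r_1,r_2,r_3)=(3,0,0)$ and $(2,1,1)$ give generic IOSS, while $(2,1,0)$ and $(1,1,1)$ do not.

\section{Concluding remarks}\label{s:concl}
For hidden dynamics that are linear, or linear up to a bounded term, generic IOSS under restricted switching depends only on the graph and on the dimensions of the hidden subspaces and of their intersections along edges. Our proofs vary the hidden dynamics of different subsystems independently. They do not cover subsystems that share parameters or have prescribed zero patterns, and they give no explicit bound on the gain $\chi$. These questions remain open.

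\section{Proofs of our results}\label{s:proofs}
Throughout, $L_*=N(d+1)$ and $\Delta=\max_p\Delta_p$.

\subsection{Walks and chains}
\begin{proof}[Proof of Proposition \ref{p:graph}]
Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). For the remaining implication we use the standard argument for energy games with an upper cap, cf.\ \cite{BFLMS}. Put
\[
\Phi_{pq}(z)=n_{pq}+\min\{0,z+w(p)\},
\]
which is nondecreasing in $z$. For a walk $p_0,p_1,\dots$, let $z_i$ be the least value of $D$ over the subwalks that end with the edge $(p_i,p_{i+1})$ in position $i$. Then $z_0=n_{p_0p_1}$ and $z_i=\Phi_{p_ip_{i+1}}(z_{i-1})$. The walk is $\kappa$-viable exactly when all $z_i\ge\kappa$.

Form an auxiliary graph on $\PP\times\{\kappa,\dots,d\}$, with an edge from $(p,z)$ to $(q,\Phi_{pq}(z))$ whenever $(p,q)$ is an edge of $\GG$ and $\Phi_{pq}(z)\ge\kappa$. Under (iii), two of the pairs $(p_{i+1},z_i)$ coincide, so the auxiliary graph has a cycle.

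Suppose now that it has a cycle. Let $\rho(p)$ be the least $z$, if there is one, such that an infinite walk starts at $(p,z)$. Whenever $\rho(p)$ is defined, choose a successor $q$ of $p$ with $\rho(q)$ defined and $\Phi_{pq}(\rho(p))\ge\rho(q)$. Following these choices leads to a cycle of $\GG$. Along its repetition $p_0,p_1,\dots$ we have $z_0\ge\Phi_{p_0p_1}(\rho(p_0))\ge\rho(p_1)$, and by monotonicity $z_i\ge\rho(p_{i+1})\ge\kappa$ for all $i$. This gives (i). A depth-first search of the auxiliary graph decides the conditions within the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mean}]
A cycle of $\GG$ has $\Xi=\sum_{i=1}^\ell(1-r_{p_i})$, so \eqref{e:mean} excludes both kinds of persistence. Conversely, let a cycle of $(\PP,E(\PP))$ satisfy $\sum_{i=1}^\ell r_{p_i}\le\ell$, and let $d>2N$. Its edges belong to $\GG$. A subwalk $q_0,\dots,q_{L+1}$ of its repetition with at most $\ell$ edges has
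\[
D=d+L-\sum_{i=0}^{L+1}r_{q_i}\ge d-2\ell\ge1.
\]
By (P) the cycle is $1$-persistent, and hence $0$-persistent.
\end{proof}

\begin{lemma}\label{l:window}
Let Assumption \ref{a:hidden} hold with $g=F+\psi$, where $F\in\FF$ and $\psi\in\BB$. If neither $g$ nor $F$ has an admissible chain with $L\ge1$ arcs, then \eqref{e:window} holds with $T=(L+3)\Delta$, and \eqref{e:sw} is uniformly IOSS.
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_{L+1}$ be a walk on $(\PP,E(\PP))$. For $\xi_i\in H_{p_ip_{i+1}}$ and $t_i\in[\delta_{p_i},\Delta_{p_i}]$, put
\[
|\xi|=\max_{0\le i\le L}\norm{\xi_i},\qquad
\varepsilon_g=\max_{1\le i\le L}\norm{\xi_i-\varphi_{p_i}^{t_i}(\xi_{i-1})}.
\]
If $\varepsilon_g=0$ and one $\xi_i$ is nonzero, then all are nonzero and they form an admissible chain. So $\varepsilon_g>0$ for $\xi\ne0$, and likewise $\varepsilon_F>0$. Homogeneity and compactness give $\varepsilon_F\ge c_0|\xi|$ with $c_0>0$. By variation of constants, $|\varepsilon_g-\varepsilon_F|$ is bounded. Thus $\varepsilon_g$ is continuous, positive for $\xi\ne0$, and tends to infinity with $|\xi|$, uniformly in the times. There are finitely many walks, so $|\xi|\le\rho(\varepsilon_g)$ for a single $\rho\in\Kinf$.

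Fix $\sigma\in\SR$ and $t\ge T$, and let $s=\norm{v}_{[t-T,t]}+\norm{y}_{[t-T,t]}$. The last $L+2$ dwell intervals completed by time $t$ lie in $[t-T,t]$. Let $p_0,\dots,p_{L+1}$ be their subsystems and $t_0,\dots,t_{L+1}$ their lengths. Let $x_i$ be the state at the switch from $p_i$ to $p_{i+1}$, and $\xi_i$ its orthogonal projection onto $H_{p_ip_{i+1}}$. Below, $c$ denotes constants independent of $\sigma$, $t$ and the solution.

Since $\dist(\cdot,H_{pq})\le c(\dist(\cdot,H_p)+\dist(\cdot,H_q))$, Assumption \ref{a:hidden} gives $\norm{x_i-\xi_i}\le c\gamma(s)$. Gronwall's inequality gives $\varepsilon_g\le c(\gamma(s)+s)$ and $\norm{x(t)}\le c(\norm{x_L}+s)$. Together with $|\xi|\le\rho(\varepsilon_g)$, these prove \eqref{e:window}.

For $t\le T$, Gronwall's inequality gives $\norm{x(t)}\le ce^{T-t}\norm{x(0)}+c\norm{v}_{[0,t]}$. As $\chi(a+b)\le\chi(2a)+\chi(2b)$, uniform IOSS follows.
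\end{proof}

\subsection{Linear hidden dynamics}
The next lemma is the main step.

\begin{lemma}\label{l:core}
Suppose that $\GG$ has no $1$-persistent cycle, and let $W=p_0,\dots,p_{L+1}$ be a walk on $\GG$. If the set of $F\in\FF$ that have a chain along $W$ is not null, then $W$ is $1$-viable.
\end{lemma}

\begin{proof}
\emph{Step 1: a holomorphic family of chains.}
Complexify all spaces. Dimensions in this proof are complex, and $M=\sum_pn_p^2$ is the dimension of $\FF$. The tuples $(F,x,t)$ with
\[
x_i\in H_{p_ip_{i+1}}\setminus\{0\},\qquad \operatorname{Re}t_i>0,\qquad x_i=e^{t_iF_{p_i}}x_{i-1}
\]
form an analytic subset of an open set. By repeatedly splitting off singular loci and loci where the rank drops, we write it as a countable union of complex manifolds, on each of which the projection to $F$ has constant rank.

If all these ranks were less than $M$, the image would lie in countably many complex submanifolds of positive codimension. Each of these meets the real space in a null set, because a holomorphic function that is not identically zero on a ball has a null set of real zeros there. So one of the ranks equals $M$. A local section gives holomorphic functions $x_i(F)$ and $t_i(F)$ that form a chain for every $F$ in a nonempty connected open set $U$ of complex tuples.

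We shrink $U$ whenever convenient. In particular, we may assume that any finitely many holomorphic matrix functions have constant rank, and that each $F_p$ has simple eigenvalues. The $n_p$ pairs $(\mu,[\eta])$, where $\mu$ is an eigenvalue of $F_p$ and $[\eta]$ is its line of left eigenvectors, then depend holomorphically on $F$. Taken over all $p$, these pairs form a coordinate system on $U$.

\emph{Step 2: regular sets of arcs need many parameters.}
For $J\subseteq\{1,\dots,L\}$ let $J_p=\{i\in J:p_i=p\}$. Let $R_{J,p}(\mu)$ be the matrix with columns
\[
x_i-e^{\mu t_i}x_{i-1}\in H_p,\qquad i\in J_p.
\]
By the chain equations, each eigenpair $(\mu,[\eta])$ of $F_p$ satisfies
\begin{equation}\label{e:eig}
\eta R_{J,p}(\mu)=0.
\end{equation}
Call $J$ \emph{regular} if, for every $p$:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item the exits $x_i$, $i\in J_p$, are linearly independent;
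\item $\dim\ker R_{J,p}(\mu)\le1$ for each eigenvalue $\mu$ of $F_p$.
\end{enumerate}
By constancy of ranks, regularity does not depend on $F\in U$. Subsets of regular sets are regular.

\smallskip
\noindent\emph{Claim.} Let $J$ be regular. Let $\Theta:U\to\CC^m$ be holomorphic, and suppose that $\Theta(F)$ determines $x_{i-1}$, $x_i$ and $t_i$ for all $i\in J$. Then
\begin{equation}\label{e:claim}
m\ge\sum_{i\in J}n_{p_i}.
\end{equation}

Some fibre of $\Theta$ contains a manifold of dimension at least $M-m$. On this fibre, each $R_{J,p}(\cdot)$ is one fixed entire matrix function. Let $j_p=|J_p|$. As $\mu\to-\infty$ along the real axis, its columns tend to the exits, because $\operatorname{Re}t_i>0$. By (R1) it has rank $j_p$ outside a discrete set of $\mu$.

Outside that discrete set, the solutions $(\mu,[\eta])$ of \eqref{e:eig} form a possibly empty manifold of dimension $1+(n_p-j_p-1)$. At an exceptional $\mu$ allowed by (R2), the rank is $j_p-1$, and the solutions $[\eta]$ form a projective space of dimension $n_p-j_p$. So each of the $n_p$ eigenpairs of $F_p$ is confined to countably many manifolds of dimension at most $n_p-j_p$. The eigenpairs are coordinates, whence $M-m\le\sum_pn_p(n_p-j_p)$. This is \eqref{e:claim}.

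\emph{Step 3: segments.}
For $0\le a\le b\le L$, the \emph{segment} $[a,b]$ consists of the points $x_a,\dots,x_b$ and the arcs $a+1,\dots,b$. Give the point $x_i$ the weight $w(p_i,p_{i+1})$, and arc $i$ the weight $w(p_i)$. The total weight of the segment is $D[a,b]:=D(p_a,\dots,p_{b+1})$.

We \emph{normalize} a segment by dividing all its points by a nonvanishing coordinate of $x_a$, taken in a basis of $H_{p_ap_{a+1}}$. Normalizing disjoint segments preserves the equations of their arcs and the regularity of any set of these arcs, so the Claim still applies. The points and times of a normalized segment are described by
\[
\sum_{i=a}^bn_{p_ip_{i+1}}-1+(b-a)=D[a,b]-1+\sum_{i=a+1}^bn_{p_i}
\]
holomorphic functions. Therefore
\begin{equation}\label{e:segment}
\{a+1,\dots,b\}\text{ regular}\quad\Longrightarrow\quad D[a,b]\ge1.
\end{equation}
It remains to show that $\{1,\dots,L\}$ is regular.

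\emph{Step 4: a first irregularity eliminates a point.}
Suppose that it is not, and let $J=\{a,\dots,b\}$ be an irregular interval of least size. Then $\{a+1,\dots,b\}$ is regular, so (R1) or (R2) fails for $p=p_a$. List $J_p$ as $a=i_0<i_1<\cdots$.

If (R1) fails, then for some $j\ge1$ and $k=i_j$,
\begin{equation}\label{e:relA}
x_k=\sum_{l=0}^{j-1}c_lx_{i_l}.
\end{equation}
If (R2) fails at an eigenvalue $\mu$, the kernel has dimension at least two. It therefore contains a nonzero vector whose entry at $a$ is zero. Solving for its last nonzero entry gives, for some $j\ge1$ and $k=i_j$,
\begin{equation}\label{e:relB}
x_k=e^{\mu t_k}x_{k-1}+\sum_{l=1}^{j-1}c_l\bigl(x_{i_l}-e^{\mu t_{i_l}}x_{i_l-1}\bigr).
\end{equation}
After shrinking $U$, the index $j$ is fixed and the coefficients are holomorphic. In both cases $x_k$ is determined by the data
\begin{equation}\label{e:data}
x_{i_{l-1}},\quad x_{i_l-1},\quad t_{i_l}\qquad(1\le l\le j)
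\end{equation}
together with $j$ further holomorphic functions. These are $c_0,\dots,c_{j-1}$ in \eqref{e:relA}, and $\mu,c_1,\dots,c_{j-1}$ in \eqref{e:relB}. The set $\{a+1,\dots,k\}$ is regular.

\emph{Step 5: too few parameters remain.}
For $1\le l\le j$, let \emph{block $l$} consist of the points with indices $i_{l-1},\dots,i_l-1$ and the arcs $i_{l-1}+1,\dots,i_l$. Its weight is $\Xi(W_l)$, where $W_l=p_{i_{l-1}},\dots,p_{i_l}$ is a closed walk. By Proposition \ref{p:graph}, $W_l$ is not $1$-persistent.

If $\Xi(W_l)\le-1$, retain the whole block. Otherwise, by (P), the repetition of $W_l$ has a subwalk with at most $i_l-i_{l-1}$ edges and $D\le0$. By \eqref{e:segment} it does not lie within a single copy of $W_l$. So it is a final part of $W_l$ followed by an initial part. In other words, there are $i_{l-1}\le a'<b'\le i_l-1$ such that the segment $[b',i_l-1]$, the arc $i_l$ and the segment $[i_{l-1},a']$ have total weight at most $0$. Retain only these, and call the block \emph{cut}.

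Retain also $x_k$. If $s$ blocks are cut, the retained points and arcs form $s+1$ disjoint segments. They include the data \eqref{e:data}, and $x_k$ is not the first point of its segment. Their total weight, not counting $x_k$, is at most $-(j-s)$. The set $J'$ of retained arcs is regular.

Normalize each of the $s+1$ segments. Relations \eqref{e:relA} and \eqref{e:relB} keep their form, with rescaled $c_l$, because the two ends of arc $i_l$ lie in the same segment. Let $\Theta$ list the free coordinates of the retained points other than $x_k$, the retained times, and the $j$ further functions of Step 4. Then $\Theta$ determines all retained points and times. Its number of components is at most
\[
\sum_{i\in J'}n_{p_i}-(j-s)-(s+1)+j=\sum_{i\in J'}n_{p_i}-1.
\]
This contradicts \eqref{e:claim}. Hence $\{1,\dots,L\}$ is regular, and $W$ is $1$-viable by \eqref{e:segment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}(a)]
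Let $\ZZ$ be the set of $F$ that have a chain with $L_*$ arcs. It does not depend on the dwell time bounds, and the shifts $F_p\mapsto F_p+\lambda_pI$ only rescale the points of a chain. By Proposition \ref{p:graph}, none of the finitely many walks with $L_*+1$ edges is $1$-viable. So $\ZZ$ is null by Lemma \ref{l:core}. Apply Lemma \ref{l:window} with $\psi=0$.
\end{proof}

For the converse statements, list the vertices of a cycle as $p_1,\dots,p_\ell$, with indices modulo $\ell$. Put $K_i=H_{p_ip_{i+1}}$ and fix $t_i\in\,]\delta_{p_i},\Delta_{p_i}[$. The next lemma identifies persistence with Hall's matching condition. The link between matchings and generic rank is familiar from structural control theory \cite{Lin}.

\begin{lemma}\label{l:hall}
Let the cycle be $\kappa$-persistent. Let $X_i$ and $Y_i$ be real vector spaces of dimensions $\dim K_i-\kappa$ and $n_{p_i}-\kappa$, and let $\iota_i:X_i\to Y_i$ be linear injections. Then there are linear maps $T_i:X_{i-1}\to Y_i$ and vectors $u_i\in Y_i$ for which
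\begin{equation}\label{e:hall}
\bigoplus_i(X_i\oplus\R)\to\bigoplus_iY_i,\qquad(\xi_i,s_i)_i\mapsto(\iota_i\xi_i-T_i\xi_{i-1}-s_iu_i)_i
\end{equation}
is onto.
\end{lemma}

\begin{proof}
First treat the entries of all $\iota_i$, $T_i$ and $u_i$ as independent indeterminates. Each row of the block $Y_i$ meets all columns of $X_{i-1}$, $X_i$ and $s_i$. For a proper cyclic interval of row blocks, the number of columns met minus the number of rows is $D-\kappa\ge0$, where $D$ belongs to the subwalk with these interior vertices. For the whole cycle the difference is $\Xi\ge0$. Disjoint, nonadjacent intervals meet disjoint sets of columns.

Thus every set of rows meets at least as many columns. By Hall's theorem the rows can be matched to distinct columns, so a minor of full row size is a nonzero polynomial. For generic entries, \eqref{e:hall} is onto and all $\iota_i$ are injective. Automorphisms of the $Y_i$ carry these injections to the prescribed ones.
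\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}(b)]
Choose nonzero $x_i\in K_i$ so that $x_{i-1}$ and $x_i$ are independent, except when $K_{i-1}=K_i$ is a line, in which case $x_{i-1}=x_i$. We seek $F$ for which the equations
\begin{equation}\label{e:periodic}
c_ix_i-e^{t_iF_{p_i}}x_{i-1}=0,\qquad 1\le i\le\ell,
\end{equation}
hold with all $c_i=1$ and have surjective derivative in the variables $(x_i,t_i,c_i)$. Varying $c_i$ produces the line $\R x_i$. So it suffices that \eqref{e:hall} be onto, with $X_i=K_i/\R x_i$ and $Y_i=H_{p_i}/\R x_i$, and with the data induced by the inclusions, $T_i=e^{t_iF_{p_i}}$ and $u_i=F_{p_i}x_i$.

If $x_{i-1}=x_i$, then $1\le D(p_{i-1},p_i,p_{i+1})=3-n_{p_i}$. For $n_{p_i}=1$ take $F_{p_i}=0$. For $n_{p_i}=2$ let $F_{p_i}$ generate one full rotation in time $t_i$. In either case row block $i$ involves only $s_i$ and is onto, and $s_i$ occurs in no other block.

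By Lemma \ref{l:hall}, some minor of full row size is then a nonzero polynomial in the remaining pairs $(T_i,u_i)$, where $T_i$ ranges over the endomorphisms of $H_{p_i}$ with $T_ix_{i-1}=x_i$. We must show that it is nonzero at pairs that come from matrices $F_{p_i}$.

Fix one remaining index $i$, put $n=n_{p_i}$, and use a basis that begins with $e_1=x_{i-1}$ and $e_2=x_i$. For an invertible matrix $Q$ with rows $(1,\zeta_a,q_{a3},\dots,q_{an})$, $1\le a\le n$, put
\[
T_i=Q^{-1}\diag(\zeta_a)Q,\qquad F_{p_i}=Q^{-1}\diag(\mu_a)Q,\qquad u_i=F_{p_i}e_2.
\]
Then $T_ie_1=e_2$. Let $\zeta$, $\mu$ and $q$ vary independently over $\CC$. We obtain every invertible $T_i$ with $T_ie_1=e_2$ that has simple eigenvalues and cyclic vector $e_1$, by taking its left eigenvectors as the rows of $Q$. For each of these we obtain every $u_i$. These pairs are dense, so the minor is a nonzero rational function of all the parameters $(\zeta,\mu,q)$.

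The functions $\mu_a$ and $e^{t_i\mu_a}$ of the real variables $\mu_a$, taken over all $i$ and $a$, are algebraically independent. Hence there are real $\mu$ and $q$ for which the minor is defined and nonzero at $\zeta_a=e^{t_i\mu_a}$. There $T_i=e^{t_iF_{p_i}}$, as required. The vertices of a cycle are distinct, so these choices do not conflict. Choose the other $F_p$ arbitrarily.

By the implicit function theorem, for all $F$ in a nonempty open set $O$, equations \eqref{e:periodic} have a solution with $x_i\in K_i\setminus\{0\}$, $t_i\in\,]\delta_{p_i},\Delta_{p_i}[$ and $c_i>1/2$. Adding $\lambda I$ to every $F_p$ multiplies $c_i$ by $e^{\lambda t_i}$. For one large $\lambda$, we therefore have solutions with all $c_i>1$ throughout the translate of $O$. Repeating the cycle with dwell times $t_i$ gives an admissible signal and a solution with zero input and output that is multiplied by $\prod_ic_i>1$ in each period.
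\end{proof}

\subsection{Nonlinear hidden dynamics}
We use two classical results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Kupka--Smale} \cite{Peixoto}. On a manifold, compact or not, the $C^\nu$ vector fields whose equilibria and periodic orbits are all hyperbolic are dense in the Whitney $C^\nu$ topology.
\item \emph{Sard--Smale} \cite{Smale}. Let $\mathcal A$ be an affine space over a separable Banach space, $\Omega\subseteq\R^a$ open, and $\Gamma:\mathcal A\times\Omega\to\R^b$ of class $C^1$, with $a<b$. Then the set of $g$ for which $\Gamma$ has a zero $(g,\omega)$ with surjective derivative is meagre. Indeed, these zeros form a manifold whose projection to $\mathcal A$ is Fredholm of negative index.
\end{enumerate}
Call $g$ \emph{hyperbolic} if all nonzero equilibria and all periodic orbits of every $g_p$ are hyperbolic. Call a finite collection of arcs \emph{simple} if arcs of the same subsystem have distinct exits.

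\begin{lemma}\label{l:onto}
Let $g$ be hyperbolic. For a simple collection of arcs, the derivative of $(\varphi^{t_i}_{p_i}(x_{i-1}))_i$ with respect to the times, and to smooth perturbations of the $g_p$ with compact support in $H_p\setminus\{0\}$, is onto.
\end{lemma}

\begin{proof}
It suffices to treat one subsystem $p$. Suppose that covectors $\theta_i$ annihilate the image of the derivative. Write arc $i$ as $\xi_i(s)$, $0\le s\le t_i$, and put $\theta_i(s)=\theta_i\,\mathrm{D}\varphi_p^{t_i-s}(\xi_i(s))$. Varying $t_i$ gives $\theta_i(s)g_p(\xi_i(s))=0$. Varying $g_p$ in a direction $\eta$ gives
\[
\sum_i\int_0^{t_i}\theta_i(s)\,\eta(\xi_i(s))\,ds=0.
\]
Thus the images of the measures $\theta_i(s)\,ds$ under the maps $\xi_i$ sum to zero. We consider one orbit at a time.

An equilibrium carries at most one arc. If $A$ is the linearization there, we get $\theta_i\int_0^{t_i}e^{sA}ds=0$, and hyperbolicity gives $\theta_i=0$.

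On any other orbit, parametrized by time, the sum has a piecewise continuous density, whose jumps must vanish. Only arc $i$ ends at $x_i$. Hence $\theta_i(t_i)$ is the sum of the $\theta_{i'}(0)$ over the arcs $i'$ that start at $x_i$. So among the arcs with nonzero covector, each has at least one successor, and distinct arcs have disjoint sets of successors. The successor is therefore unique and defines a permutation of these arcs.

A cycle of this permutation runs around a periodic orbit a positive number of times. It yields a nonzero covector that annihilates the vector field and is fixed by a positive power of the monodromy matrix. This contradicts hyperbolicity. Hence all $\theta_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nonlin}(a)]
There is no $1$-persistent cycle, so $\ZZ$ is defined. Fix $F\notin\ZZ$. Let $O_m$ be the set of $\psi\in\BB$ for which $F+\psi$ has no chain with $L_*$ arcs and all $\norm{x_i},t_i\in[1/m,m]$. It is open by compactness. By Lemma \ref{l:window}, it suffices to show that $\bigcap_{m\ge1}O_m$ is dense.

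Fix $\psi\in\BB$. Let $\BB_0$ be the closed separable subspace of those elements of $\BB$ that tend to zero at infinity together with their derivatives up to order $\nu$. Put $\mathcal A=F+\psi+\BB_0$. The flows are $C^1$ jointly in $g\in\mathcal A$, the initial point and the time.

The hyperbolic elements of $\mathcal A$ are dense, by (F1) on the manifolds $H_p\setminus\{0\}$ with perturbations that decay sufficiently fast at $0$ and at infinity. They are residual, since for each $m$ it is an open condition that all equilibria and all periodic orbits of period at most $m$ contained in $\{1/m\le\norm{\xi}\le m\}$ be hyperbolic.

Apply (F2) to \eqref{e:chain} along each walk with $D<0$. Apply it also to the cyclic version of \eqref{e:chain}, in which the last point is identified with the first, along each closed walk with $\Xi<0$. These are countably many systems, each with fewer unknowns than equations. By Lemma \ref{l:onto}, there is a residual set of $g\in\mathcal A$ for which every simple chain has $D\ge0$ and every simple closed chain has $\Xi\ge0$.

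Suppose that such a $g$ has a chain with $L_*$ arcs. If the chain is simple, then so are its subchains. Its walk is then $0$-viable, contrary to Proposition \ref{p:graph}. Otherwise choose arcs $a<k$ with $p_a=p_k$, $x_a=x_k$ and $k-a$ minimal. The arcs $a+1,\dots,k$ form a simple closed chain, so $\Xi(p_a,\dots,p_k)\ge0$. Every subwalk of the repetition with at most $k-a$ edges carries a simple chain, and so has $D\ge0$. By (P) the closed walk is $0$-persistent, again contrary to Proposition \ref{p:graph}.

Thus $g-F\in\bigcap_mO_m$, and such $g-F$ exist arbitrarily close to $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nonlin}(b)]
Choose a linear functional that is not identically zero on any $K_i$, and distinct points $x_i\in K_i$ at which it is positive. The line segment from $x_{i-1}$ to $x_i$ avoids $0$. Let $g_{p_i}$ be a smooth vector field that equals the constant $u_i^0=(x_i-x_{i-1})/t_i$ near this line segment, and equals $F_{p_i}$ outside a compact subset of $H_{p_i}\setminus\{0\}$.

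Push $g_{p_i}$ forward by a diffeomorphism that is the identity outside small neighbourhoods of $x_{i-1}$ and $x_i$, fixes both points, and has prescribed derivatives $Q'$ and $Q$ at them, both close to $I$. The new flow still carries $x_{i-1}$ to $x_i$ in time $t_i$. Its derivative there is $T_i=Q(Q')^{-1}$, and its final velocity is $u_i=Qu_i^0$. These pairs $(T_i,u_i)$ fill an open set.

Apply Lemma \ref{l:hall} with $\kappa=0$, $X_i=K_i$ and $Y_i=H_{p_i}$. A nonzero polynomial cannot vanish on an open set, so we can choose the pairs to make \eqref{e:hall} onto. This map is the derivative in $(x_i,t_i)$ of the cyclic equations $x_i=\varphi_{p_i}^{t_i}(x_{i-1})$. Put $g_p=F_p$ off the cycle, so that $g-F\in\BB$. By the implicit function theorem, for every $\psi$ near $g-F$ these equations have a solution with nonzero points and admissible times. It gives the required periodic signal and periodic solution.
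\end{proof}

\end{document}
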